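\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\sto}{\twoheadrightarrow}
\newcommand{\clash}{\mathrel{\#}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\nf}{\mathfrak{n}}
\newcommand{\LAB}{\mathcal{L}^{\mathsf{AB}}}
\newcommand{\LABd}{\mathcal{L}^{\mathsf{AB}!}}
\newcommand{\SBA}{\mathsf{L}^{\mathsf{BA}}}
\newcommand{\SG}{\mathsf{L}^{\mathsf{G}}}
\newcommand{\SGd}{\mathsf{L}^{\mathsf{G}!}}
\newcommand{\aware}{\mathsf{aware}}
\newcommand{\well}{\mathsf{wellshap}}
\newcommand{\und}{\mathsf{undercuts}}
\newcommand{\conc}{\mathsf{conc}}
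\newcommand{\Conc}{\mathsf{Conc}}
\newcommand{\DR}{\mathsf{DefRule}}
\newcommand{\Weak}{\mathsf{Weak}}
\newcommand{\act}{\mathsf{active}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\Rul}{\mathsf{Rul}}
\newcommand{\str}{\mathsf{str}}
\newcommand{\dfs}{\mathsf{dfs}}

\title{Axiomatising Argument-Based Belief and Its Dynamics\\ in Awareness Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Whether an argument grounds a belief depends on all the other arguments that an agent has, while a formula mentions only finitely many of them. Burrieza and Yuste-Ginel axiomatised the basic fragment of their single-agent awareness logic of structured arguments. They left open the axiomatisation of its operator for argument-based belief, which is interpreted by grounded semantics. We strengthen their completeness theorem in three steps. First, we give a sound and weakly complete axiomatisation of the language with that operator, over the same models. No sound finitary system for this language is strongly complete. Second, we do the same after adding their four dynamic modalities, none of which can be eliminated by reduction axioms. Third, we show that the resulting logic has the polynomial-size model property and is $\Theta_2^p$-complete, just like the basic fragment.
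\end{abstract}

\section{Introduction}
An agent may hold a belief because she has an argument for it that survives every objection she knows. Two formal traditions study parts of this situation. Epistemic logic describes what agents believe, what they are aware of \cite{FH}, and how both change \cite{DEL}. Formal argumentation describes which arguments survive, either abstractly \cite{Dung} or in terms of their structure, as in ASPIC$^+$ \cite{MP}. Among the works that connect the two, some use modal logic to reason about argumentation frameworks \cite{Grossi,PY}, and others use argumentation to define justified belief \cite{GH,SSV,BY20,BY21}.

This paper concerns the logic of Burrieza and Yuste-Ginel \cite{BY20,BY21}, which belongs to the second group and treats arguments as syntactic objects. It is built around two principles:
\begin{description}
\item[$\mathsf{P1}$] Basic beliefs select the arguments that are evaluated.
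\item[$\mathsf{P2}$] The arguments that survive evaluation yield argument-based beliefs.
\end{description}
The second principle is expressed by an operator $\B(\alpha,\varphi)$, which says that $\alpha$ concludes $\varphi$ and belongs to the agent's grounded extension. This operator is absent from both completeness results of \cite{BY21} (Theorem~1 for the basic fragment, and Proposition~2 for its dynamic extension). Whether it can be axiomatised is the first open problem of that paper, and we know of no earlier solution.

The difficulty is that the grounded extension is a least fixed point over a possibly infinite set of arguments. Its computation may need transfinitely many steps, and membership in it is $\Pi^1_1$-complete for computable frameworks \cite{AS}. A formula cannot say that the agent has no further arguments. The axioms must therefore describe exactly what unmentioned arguments can do to mentioned ones.

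After recalling the logic (Section~\ref{sec:logic}), we show that three new schemata give a weakly complete system for the language with $\B$ (Section~\ref{sec:static}). We then axiomatise the combination of $\B$ with all four actions of \cite{BY21}, and determine its complexity (Section~\ref{sec:dyn}). These theorems also hold, with adapted axioms, for the restricted rebuttal considered in \cite{BY21}. The main proofs are given in full in the Appendix.

\section{The logic of awareness and structured arguments}\label{sec:logic}
Apart from some abbreviations, the definitions in this section are those of \cite{BY21}. Fix a countably infinite set $\mathsf{At}$ of atoms. The \textbf{basic formulas} $\F$ and the \textbf{arguments} are given by
\begin{align*}
\varphi&::=p\mid\lnot\varphi\mid(\varphi\land\varphi)\mid\square\varphi\mid\aware(\alpha)\mid\conc(\alpha)=\varphi\\
&\qquad\mid\mathsf{strict}(\alpha)\mid\und(\alpha,\alpha)\mid\well(\alpha),\\
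\alpha&::=\ang{\varphi}\mid\ang{\alpha_1,\dots,\alpha_n\sto\varphi}\mid\ang{\alpha_1,\dots,\alpha_n\Rightarrow\varphi}\qquad(n\geq1).
\end{align*}
Here $\square$ is basic belief, $\sto$ marks a deductive step, and $\Rightarrow$ marks a defeasible one. Each displayed argument has \emph{conclusion} $\Conc(\alpha)=\varphi$. Every argument is one of its own subarguments. The \emph{premisses} of $\alpha$ are the formulas $\varphi$ such that $\ang{\varphi}$ is a subargument of $\alpha$.

A \emph{rule} is a sequence $R=((\varphi_1,\dots,\varphi_n),\varphi)$ with $n\geq1$, and $\alpha^R:=\ang{\ang{\varphi_1},\dots,\ang{\varphi_n}\Rightarrow\varphi}$. The \emph{top rule} of $\ang{\alpha_1,\dots,\alpha_n\Rightarrow\varphi}$ is $((\Conc(\alpha_1),\dots,\Conc(\alpha_n)),\varphi)$. The set $\DR(\alpha)$ collects the top rules of the subarguments of $\alpha$ that have this form, and $\alpha$ is \emph{strict} if the set is empty. We extend $\Conc$ and $\DR$ to sets of arguments in the obvious way. Let $\vdash_0$ be classical propositional consequence. The rule $R$ is \emph{admissible} if $\{\varphi_1,\dots,\varphi_n,\varphi\}\nvdash_0\bot$ and $\{\varphi_1,\dots,\varphi_n\}\nvdash_0\varphi$.

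A \textbf{model} is a tuple $M=(W,\cB,\cO,\cD,\nf,\|\cdot\|)$, where:
\begin{itemize}
\item $W$ is a set of worlds, and $\emptyset\neq\cB\subseteq W$ is the set of \emph{doxastic worlds};
\item $\cO$ is any set of arguments (the awareness set), and $\cD$ is any set of admissible rules;
\item $\nf$ is a \emph{naming}, that is, a partial function from rules to atoms;
\item $\|\cdot\|:\mathsf{At}\to\wp(W)$ is a valuation.
\end{itemize}
The class of all models is $\cM$. An argument is \emph{well-shaped} if its deductive steps are $\vdash_0$-valid and its defeasible rules are in $\cD$. \textbf{Truth} is classical for atoms and Boolean connectives, and
\begin{center}
\begin{tabular}{rcl}
$M,w\models\square\varphi$&iff&$M,v\models\varphi$ for all $v\in\cB$ (we say that $\varphi$ is \emph{believed}),\\
$M,w\models\aware(\alpha)$&iff&$\alpha\in\cO$,\\
$M,w\models\conc(\alpha)=\varphi$&iff&$\Conc(\alpha)=\varphi$,\\
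$M,w\models\mathsf{strict}(\alpha)$&iff&$\alpha$ is strict,\\
$M,w\models\well(\alpha)$&iff&$\alpha$ is well-shaped,\\
$M,w\models\und(\alpha,\beta)$&iff&$\beta$ has a defeasible top rule $R$ and $\Conc(\alpha)=\lnot\nf(R)$.
\end{tabular}
\end{center}
Let $\SBA$ be the system of \cite[Table~1]{BY21}. It contains the propositional tautologies, $KD45$ for $\square$, modus ponens (MP) and necessitation (Nec). The only other fact we need about it is the following.

\begin{theorem}[{\cite[Theorem~1 and Appendix]{BY21}}]\label{thm:old}
$\SBA$ is sound w.r.t.\ $\cM$, and every $\SBA$-consistent subset of $\F$ is true at some pointed model.
\end{theorem}

Let $\act(\alpha)$ be the conjunction of $\aware(\alpha)$, $\well(\alpha)$ and $\square\varphi$ for each premiss $\varphi$ of $\alpha$. The \textbf{argumentation framework} of $M$ consists of the \emph{active} arguments, those that satisfy this formula. Two formulas \emph{clash}, written $\varphi\clash\psi$, if $\{\varphi,\psi\}\vdash_0\bot$. This is the truth condition of the abbreviation $\varphi=\mathord{\sim}\psi$ of \cite{BY21}. An active $\alpha$ \textbf{defeats} an active $\beta$ if either
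\begin{itemize}
\item $\alpha$ undercuts a subargument of $\beta$; or
\item (\emph{unrestricted rebuttal}) $\beta$ is not strict and has a subargument $\beta'$ with $\Conc(\alpha)\clash\Conc(\beta')$, where $\alpha$ is strict or $\beta'$ is not.
\end{itemize}

A set of arguments \emph{defeats} whatever one of its members defeats. It \emph{defends} $\alpha$ if it defeats all defeaters of $\alpha$. For each ordinal $\xi$, let $G_\xi$ be the set of active arguments defended by $\bigcup_{\eta<\xi}G_\eta$. The union of these sets is the \textbf{grounded extension} $GE(M)$. It is conflict-free and contains exactly the active arguments that it defends \cite{Dung}. The \emph{rank} of $\alpha\in GE(M)$ is the least $\xi$ with $\alpha\in G_\xi$. Thus every defeater of $\alpha$ is defeated by a member of $GE(M)$ whose rank is smaller than that of $\alpha$.

The language $\LAB$ is the closure under $\lnot,\land,\square$ of $\F$ and the \emph{$\B$-formulas} $\B(\alpha,\varphi)$, where $\varphi\in\F$. Arguments are still built from basic formulas. The new clause is
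\[M,w\models\B(\alpha,\varphi)\quad\text{iff}\quad\alpha\in GE(M)\text{ and }\Conc(\alpha)=\varphi.\]
We write $\G(\alpha)$ for $\B(\alpha,\Conc(\alpha))$. A system is \emph{weakly complete} if it proves every valid formula. It is \emph{strongly complete} if every consistent set is satisfiable.

\section{Axioms for argument-based beliefs}\label{sec:static}
We first simplify the notion of defeat. Put $\overline{\varphi}:=\lnot(\varphi\land\varphi)$. This negation of $\varphi$ is never a negated atom, so it can be used to rebut without undercutting by accident. Call $\psi$ \emph{absurd} if $\psi\clash\psi$. The following properties are immediate.
\begin{description}
\item[(C1)] Clashing is symmetric, and clashing formulas are jointly inconsistent.
\item[(C2)] $\overline{\varphi}\clash\varphi$. If $\theta\clash\varphi$, then whatever clashes with $\overline{\varphi}$ clashes with $\theta$.
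\item[(C3)] An absurd formula clashes with every formula. A formula that clashes with a literal whose atom does not occur in it is absurd.
\end{description}
The set $\Weak(\beta)$ of \textbf{weak points} of $\beta$ consists of the conclusions of its non-strict subarguments. A formula $\theta$ \textbf{hits} $\beta$ under a naming $\nu$ if it clashes with a weak point of $\beta$, or if $\theta=\lnot\nu(R)$ for some $R\in\DR(\beta)$.

\begin{lemma}\label{lem:defeat}
Let $\alpha$ and $\beta$ be active in $M$.
\begin{enumerate}
\item[(i)] If $\alpha$ is strict, then $\Conc(\alpha)$ is believed and $\alpha\in GE(M)$.
\item[(ii)] $\alpha$ defeats $\beta$ iff $\Conc(\alpha)$ hits $\beta$ under $\nf$.
\item[(iii)] If $\Conc(\alpha)\clash\Conc(\beta)$, then one of the two defeats the other.
\end{enumerate}
\end{lemma}
\begin{proof}
A strict subargument of an active argument proceeds from believed premisses by valid steps, so its conclusion is believed. As $\cB\neq\emptyset$, two such conclusions cannot clash. Hence, if $\Conc(\alpha)\clash\Conc(\beta')$ for a subargument $\beta'$ of $\beta$, the condition ``$\alpha$ is strict or $\beta'$ is not'' holds iff $\beta'$ is not strict. This gives (ii). Nothing hits a strict argument, which gives (i). In (iii), one of the arguments is non-strict, so its conclusion is one of its weak points.
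\end{proof}

A \textbf{scenario} is a triple $(\nu,P,C)$, where $\nu$ is a finite naming and $P,C$ are finite sets of arguments with
\[\DR(C)\subseteq\operatorname{dom}\nu\cup\DR(P).\]
Within a scenario, hitting is understood under $\nu$. The \textbf{objections} to $\beta\in C$ are the formulas
\[\overline{\varphi}\ \text{ for }\varphi\in\Weak(\beta),\qquad\lnot\nu(R)\ \text{ for }R\in\DR(\beta)\setminus\DR(P).\]
Each of them hits $\beta$. A \textbf{defence} is a triple $(T,<,E)$, where $T$ is a set of objections to members of $C$, $<$ is a strict linear order on $T$, $E\subseteq T$, and:
\begin{description}
\item[(D1)] no member of $T$ hits a member of $P$ or clashes with a member of $T$, itself included;
\item[(D2)] if $\gamma\in C$ and $\Conc(\gamma)$ hits a member of $P$, then some member of $T$ hits $\gamma$;
\item[(D3)] if $\theta\in T\setminus E$, $\gamma\in C$ and $\Conc(\gamma)\clash\theta$, then some $\theta'<\theta$ hits $\gamma$.
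\end{description}
Relative to a defence, an objection is \textbf{blocked} if it hits a member of $P$ or clashes with a member of $\Conc(P)\cup T$. We write $\mathsf{Sec}(T)$ for the set of those $\beta\in C$ all of whose objections are blocked.

\paragraph{Interpretation.} A scenario says that the arguments in $P$ are grounded and those in $C$ are active. The set $T$ records what further grounded arguments must claim in order to protect $P$. The claims in $E$ rest on basic beliefs. Every other claim needs protection from earlier ones, as in strong admissibility \cite{BG,Cam}. Protecting $P$ has a side effect: the arguments in $\mathsf{Sec}(T)$ become grounded as well.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
&All axioms and rules of $\SBA$, with tautologies, $KD45$, (MP) and (Nec) over $\LAB$\\[1mm]
(B1)&$\B(\alpha,\varphi)\to\big(\act(\alpha)\land\conc(\alpha)=\varphi\big)$\\[1mm]
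(B2)&$\B(\alpha,\varphi)\leftrightarrow\square\B(\alpha,\varphi)$\\[1mm]
(Gr)&$\displaystyle\Big(\bigwedge_{R\in\operatorname{dom}\nu}\und(\ang{\lnot\nu(R)},\alpha^R)\land\bigwedge_{\alpha\in P}\G(\alpha)\land\bigwedge_{\gamma\in C}\act(\gamma)\Big)$\\
&$\displaystyle\qquad\to\bigvee_{(T,<,E)}\Big(\bigwedge_{\theta\in E}\square\theta\land\bigwedge_{\beta\in\mathsf{Sec}(T)}\G(\beta)\Big)$\\
&for each scenario $(\nu,P,C)$, the disjunction ranging over its defences\\
\hline
\end{tabular}
\caption{The system $\SG$. Empty conjunctions are $\top$ and empty disjunctions are $\bot$.}
\label{tab:static}
\end{table}

\begin{theorem}\label{thm:static}
The system $\SG$ of Table~\ref{tab:static} is sound and weakly complete for $\LAB$ w.r.t.\ $\cM$.
\end{theorem}

A scenario has finitely many defences, and they can be computed using $\vdash_0$ alone. So the set of axioms is decidable.

Some instances show how (Gr) works. For strict $\beta$, taking $P=\emptyset$ and $C=\{\beta\}$ gives $\act(\beta)\to\G(\beta)$. For a subargument $\beta$ of $\alpha$, taking $P=\{\alpha\}$ and $C=\{\beta\}$ gives $\G(\alpha)\land\act(\beta)\to\G(\beta)$. If $P=C$ and the conclusion of a member hits a member, then (D1) and (D2) are incompatible, which expresses conflict-freeness. Finally, let $\alpha=\ang{\ang{p}\Rightarrow q}$ and $\gamma=\ang{\ang{p}\Rightarrow\lnot q\land r}$. Take $P=\{\alpha\}$ and $C=\{\gamma\}$, and let $\nu$ give the name $r$ to the rule of $\gamma$. In any defence $T$ is non-empty. Both objections to $\gamma$ clash with its conclusion, so the first member of $T$ is in $E$. We obtain
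\[\und(\ang{\lnot r},\gamma)\land\G(\alpha)\land\act(\gamma)\to\square(r\to q),\]
a case where an argument-based belief constrains the basic beliefs.

The theorem gives only weak completeness, and the instances of (Gr) contain unboundedly many $\B$-formulas. Neither feature can be avoided.

\begin{prop}\label{prop:limits}
(i) $\LAB$ is not compact, so no sound finitary system for it is strongly complete.
(ii) For no $m$ do all validities of $\LAB$ follow by (MP) and (Nec) from validities that contain at most $m$ distinct $\B$-formulas each.
\end{prop}
\begin{proof}
For $m\geq1$, let $\alpha_i=\ang{\ang{p}\Rightarrow q_i}$ and $\beta=\ang{\alpha_1,\dots,\alpha_m\sto q_1}$. Let $M$ have a single world, where $p$ is the only true atom. Let $\cO=\{\alpha_1,\dots,\alpha_m,\beta\}$, $\cD=\DR(\beta)$ and $\nf=\emptyset$. Then $GE(M)=\cO$. For a further atom $u$, let $M_{i,u}$ result from adding $\ang{\lnot q_i\land\lnot u}$ to $\cO$. The new argument defeats exactly $\alpha_i$ and $\beta$.

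(i) The set $\{\act(\alpha_1),\lnot\G(\alpha_1)\}\cup\{\lnot\aware(\gamma)\mid\gamma\neq\alpha_1\}$ is unsatisfiable, since $\alpha_1$ cannot defeat itself. Each finite subset holds in $M_{1,u}$ for a fresh $u$.

(ii) Evaluate formulas in $M$, but declare $\G(\alpha_1),\dots,\G(\alpha_m)$ to be the only true $\B$-formulas. Both rules preserve truth under this evaluation. Let $\chi$ be valid with at most $m$ distinct $\B$-formulas. If $\chi$ omits $\G(\beta)$, it has the same value as in $M$. Otherwise it omits some $\G(\alpha_i)$, and has the same value as in $M_{i,u}$ for a fresh $u$. So $\chi$ is evaluated as true. But $\bigwedge_i\G(\alpha_i)\land\act(\beta)\to\G(\beta)$ is evaluated as false. This formula is valid, because whatever hits $\beta$ hits some $\alpha_i$.
\end{proof}

\section{Dynamics of argument-based beliefs}\label{sec:dyn}
The four kinds of \textbf{action} $a$ in \cite{BY21} transform $M$ into $M^a$ as follows.
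\begin{itemize}
\item $\alpha{+}!$ adds $\alpha$ to $\cO$, and $\alpha{-}!$ removes it. In both cases $\pre(a):=\top$.
\item $R{+}!$ adds $R=((\varphi_1,\dots,\varphi_n),\varphi)$ to $\cD$. Its precondition says that $R$ is admissible:
\[\pre(a):=\lnot\well(\ang{\ang{\varphi_1},\dots,\ang{\varphi_n},\ang{\varphi}\sto\bot})\land\lnot\well(\ang{\ang{\varphi_1},\dots,\ang{\varphi_n}\sto\varphi}).\]
\item $\psi!$, for $\psi\in\F$, restricts $W$, $\cB$ and the valuation to the worlds where $\psi$ is true. Here $\pre(a):=\psi\land\lnot\square\lnot\psi$.
\end{itemize}
We put $M,w\models[a]\varphi$ iff $M,w\models\pre(a)$ implies $M^a,w\models\varphi$. The \textbf{full language} $\LABd$ is the closure of $\LAB$ under $\lnot,\land,\square$ and all modalities $[a]$. It includes formulas such as $[R{+}!][\alpha^R{+}!]\B(\alpha^R,\varphi)$, which the closing example of \cite{BY21} uses but its proof systems do not cover. The reduction method of that paper does not extend to them.

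\begin{prop}\label{prop:nored}
Let $\alpha=\ang{\ang{p}\Rightarrow q}$. For each of the four kinds of action there is an action $a$ of that kind such that $[a]\G(\alpha)$ is equivalent to no formula of $\LAB$.
\end{prop}
\begin{proof}
Let $(a,s)$ be one of the pairs
\[(\ang{p}{+}!,\ \aware(\ang{p})),\quad(\ang{p}{-}!,\ \lnot\aware(\ang{p})),\quad(R{+}!,\ \well(\alpha^R)),\quad(z!,\ \square z),\]
where $z$ is a third atom and $R=((p),z)$. Let $M$ have $W=\cB=\|p\|=\{w,v\}$ and $\|z\|=\{w\}$, with all other atoms false. Let $\cD=\DR(\alpha)$, $\nf=\emptyset$ and $\cO=\{\alpha\}$, adding $\ang{p}$ to $\cO$ in the second case. Then $s$ is false before $a$ and true afterwards, and $M,w\models[a]\G(\alpha)$.

Given $\chi\in\LAB$, obtain $M'$ by adding $\ang{\lnot q\land\lnot u\land s}$ to $\cO$, with $u$ fresh. This argument is inactive and does not occur in $\chi$, so $M$ and $M'$ agree on $\chi$. After $a$ it is active and defeats $\alpha$. Hence $M',w\not\models[a]\G(\alpha)$.
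\end{proof}

The proof uses a premiss as a switch that activates an argument after a given action. The same device leads to completeness. Switches make argument-based beliefs in different states independent, so we only have to say that equal states give equal beliefs.

For a finite sequence of actions $\sigma=a_1\dots a_k$, write $[\sigma]$ for $[a_1]\dots[a_k]$. The empty sequence is $\epsilon$. Let $\Pi(\sigma,\tau)$ consist of $\bot$, of $\aware(\beta)$ for each $\beta$ added or removed in $\sigma$ or $\tau$, and of $\well(\alpha^R)$ for each $R$ added in $\sigma$ or $\tau$.

A basic formula $\pi$ is \emph{elementary} if its main operator is not $\lnot$, $\land$ or $\square$. For such $\pi$ put $\pi^a:=\pi$, with three exceptions. We set $\aware(\alpha)^{\alpha+!}:=\top$ and $\aware(\alpha)^{\alpha-!}:=\bot$. The formula $\well(\beta)^{R+!}$ is the conjunction of the formulas
\[\well(\ang{\ang{\Conc(\beta_1)},\dots,\ang{\Conc(\beta_n)}\hookrightarrow\varphi})\]
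other than $\well(\alpha^R)$, where $\ang{\beta_1,\dots,\beta_n\hookrightarrow\varphi}$ is a subargument of $\beta$ and $\hookrightarrow$ is either arrow. The first four axioms of Table~\ref{tab:dyn} are then a compact form of the reduction axioms of \cite{BY21}. The last two are new.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
&All axioms and rules of $\SG$, with tautologies, $KD45$, (MP) and (Nec) over $\LABd$\\[1mm]
(Red)&$[a]\pi\leftrightarrow(\pre(a)\to\pi^a)$ \quad for elementary $\pi$\\
&$[a]\lnot\varphi\leftrightarrow(\pre(a)\to\lnot[a]\varphi)$\\
&$[a](\varphi\land\psi)\leftrightarrow([a]\varphi\land[a]\psi)$\\
&$[a]\square\varphi\leftrightarrow(\pre(a)\to\square[a]\varphi)$\\[1mm]
(Int)&$[\sigma]\B(\alpha,\varphi)\leftrightarrow\big([\sigma]\bot\lor\square[\sigma]\B(\alpha,\varphi)\big)$\\[1mm]
(St)&$\bigwedge_{\pi\in\Pi(\sigma,\tau)}\square([\sigma]\pi\leftrightarrow[\tau]\pi)\to\square\big([\sigma]\B(\alpha,\varphi)\leftrightarrow[\tau]\B(\alpha,\varphi)\big)$\\[1mm]
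(RE)&From $\varphi\leftrightarrow\psi$ infer $[a]\varphi\leftrightarrow[a]\psi$\\
\hline
\end{tabular}
\caption{The system $\SGd$.}
\label{tab:dyn}
\end{table}

\begin{theorem}\label{thm:dyn}
The system $\SGd$ of Table~\ref{tab:dyn} is sound and weakly complete for $\LABd$ w.r.t.\ $\cM$.
\end{theorem}

The construction behind this theorem also yields small models. Recall that $\Theta_2^p$ is the class of problems decidable in polynomial time with one round of parallel queries to an NP oracle.

\begin{theorem}\label{thm:comp}
Every satisfiable $\chi\in\LABd$ has a model in which $W$, $\cO$, $\cD$ and $\nf$ are finite and of total size polynomial in the length of $\chi$. Satisfiability and validity are $\Theta_2^p$-complete for each of $\F$, $\LAB$ and $\LABd$.
\end{theorem}

These results do not depend on two design choices. First, \cite{BY21} also defines \emph{restricted rebuttal}, where $\Conc(\alpha)$ must clash with the conclusion of a defeasible step of $\beta$. Second, the proof of Proposition~1 there describes $\varphi=\mathord{\sim}\psi$ as equivalence of $\varphi$ and $\lnot\psi$, which is narrower than its definition.

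\begin{prop}\label{prop:var}
Theorems~\ref{thm:static}--\ref{thm:comp} hold under restricted rebuttal, with the side conditions of (Gr) adapted as in the Appendix. For either rebuttal, they also hold if $\varphi\clash\psi$ is read throughout as $\vdash_0\varphi\leftrightarrow\lnot\psi$.
\end{prop}

\section{Concluding remarks}
\paragraph{Closely related work.} The language, the models and the basic system are due to Burrieza and Yuste-Ginel \cite{BY20,BY21}, and our proofs use their completeness theorem. Shi, Smets and Vel\'azquez-Quesada \cite{SSV} give a strongly complete logic of grounded belief. There, arguments are open sets and the language does not name them, so the interaction of named and unnamed arguments does not arise. Grossi \cite{Grossi} expresses grounded semantics in the modal $\mu$-calculus, using a modality over attackers that $\LAB$ lacks. Our detour through non-standard models follows the strategy of \cite{BY21} and of Wang and Cao \cite{WC}. Keeping irreducible formulas under sequences of updates has a precedent in the work of Holliday, Hoshi and Icard \cite{HHI}.

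\paragraph{Future work.} Our models have one agent and arbitrary awareness sets. The construction adds selected arguments to $\cO$, so it does not treat the class of agents who are aware of all arguments. The dynamic proof also uses premisses about the agent's own state. With purely propositional premisses, different states need not be independent, and further axioms may be required.

\section*{Appendix (Proofs of Theorems \ref{thm:static}--\ref{thm:comp} and Proposition \ref{prop:var})}
We start with soundness. We then satisfy each consistent set in a non-standard model, where the values of $\B$-formulas are stipulated. The main step transforms such a structure into a standard model while preserving a given formula. Completeness and the complexity bound both follow from that transformation.

A sequence $\sigma$ is \emph{executable} in $M$ if the precondition of each of its actions holds at some world of the model produced by the earlier ones. We then write $M^\sigma$ for the resulting model and call $(\cB^\sigma,\cO^\sigma,\cD^\sigma)$ its \emph{state}. By induction on $\sigma$, the formula $[\sigma]\bot$ fails exactly at the worlds of $W^\sigma$, and $\cB^\sigma=\cB\cap W^\sigma\neq\emptyset$. If $\sigma$ is not executable, $[\sigma]\bot$ holds everywhere. We write $\sigma\equiv\tau$ if both sequences are executable and give the same state. Two facts follow.
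\begin{description}
\item[(S1)] The antecedent of (St) holds iff $\sigma\equiv\tau$ or neither sequence is executable. Indeed, the conjunct for $\bot$ compares executability and doxastic worlds. The other conjuncts compare $\cO$ and $\cD$ on the only items that may have changed.
\item[(S2)] If $\sigma\equiv\tau$, then $M^\sigma$ and $M^\tau$ have the same argumentation framework. Indeed, the truth of basic formulas at doxastic worlds depends only on the state, the naming and the valuation on those worlds.
\end{description}

\paragraph{Soundness.} The axioms of $\SBA$, (B1), (B2), (Red) and (Int) are valid by the truth clauses, since $\B$-formulas do not depend on the world and every model has doxastic worlds. Axiom (St) is valid by (S1) and (S2). The rules preserve validity; for (RE), note that $M^a$ is a model whenever $\pre(a)$ holds somewhere. It remains to check (Gr).

\begin{lemma}\label{lem:sound}
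Every instance of (Gr) is valid.
\end{lemma}
\begin{proof}
Suppose that its antecedent holds in $M$, and write $GE$ for $GE(M)$. Then $\nu\subseteq\nf$, $P\subseteq GE$, and all members of $C$ are active. Say that an active $\delta$ \emph{raises} an objection $\overline{\varphi}$ if $\Conc(\delta)\clash\varphi$. It raises an objection $\lnot p$, with $p$ an atom, if $\Conc(\delta)=\lnot p$. By (C1), (C2) and Lemma~\ref{lem:defeat}(ii) we have:
\begin{enumerate}
\item[(a)] If $\delta$ raises $\theta$, then $\Conc(\delta)\vdash_0\theta$, whatever clashes with $\theta$ clashes with $\Conc(\delta)$, and $\delta$ defeats every active argument that $\theta$ hits.
\item[(b)] If $\delta$ defeats $\beta\in C$ but no member of $P$, then $\delta$ raises an objection to $\beta$.
\end{enumerate}
For (b), note that $\delta$ cannot undercut a rule in $\DR(P)$, and that every other rule of $\beta$ is in $\operatorname{dom}\nu$. No member of $GE$ defeats a member of $P$, so (b) applies to all defeaters of $\beta$ in $GE$.

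Let $T$ be the set of objections raised by members of $GE$. For $\theta\in T$, choose $\delta_\theta\in GE$ of least rank that raises $\theta$. Order $T$ by these ranks, breaking ties arbitrarily. Let $E$ be the set of believed members of $T$.

\emph{(D1).} If $\theta\in T$ hit a member of $P$, then $\delta_\theta$ would defeat it. If $\theta\clash\theta'$ in $T$, two applications of (a) would give $\Conc(\delta_\theta)\clash\Conc(\delta_{\theta'})$, and Lemma~\ref{lem:defeat}(iii) would apply. Both cases contradict conflict-freeness.

\emph{(D2).} If $\gamma\in C$ and $\Conc(\gamma)$ hits a member of $P$, then $\gamma$ defeats it. So some member of $GE$ defeats $\gamma$. By (b) it raises an objection to $\gamma$, which is in $T$ and hits $\gamma$.

\emph{(D3).} Let $\theta\in T\setminus E$, $\gamma\in C$ and $\Conc(\gamma)\clash\theta$. Since $\theta$ is not believed, $\delta_\theta$ is not strict, by (a) and Lemma~\ref{lem:defeat}(i). Also $\Conc(\gamma)\clash\Conc(\delta_\theta)$, so $\gamma$ defeats $\delta_\theta$. Hence a member of $GE$ of smaller rank than $\delta_\theta$ defeats $\gamma$. By (b) it raises an objection $\theta'$ to $\gamma$, and $\theta'<\theta$.

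Finally, let $\gamma$ defeat some $\beta\in\mathsf{Sec}(T)$. We show that $GE$ defeats $\gamma$, which gives $\beta\in GE$. This is clear if $\gamma$ defeats a member of $P$. Otherwise $\gamma$ raises an objection $\kappa$ to $\beta$, and by (a) $\kappa$ hits no member of $P$. Being blocked, $\kappa$ clashes with a member of $\Conc(P)\cup T$. By (a), $\Conc(\gamma)\clash\Conc(\delta)$ for some $\delta\in GE$. So $\delta$ defeats $\gamma$ or $\gamma$ defeats $\delta$. In both cases $GE$ defeats $\gamma$. Thus the disjunct for $(T,<,E)$ is true.
\end{proof}

\paragraph{Completeness w.r.t.\ quasi-models.} A \textbf{quasi-model} is a pair $(M,g)$, where $M$ is a model and $g$ assigns a set of $\B$-formulas to each finite sequence of actions. Truth is defined as in $M$, with two changes. A $\B$-formula is true iff it belongs to $g(\epsilon)$. An action $a$ leads to $(M^a,g^a)$, where $g^a(\sigma):=g(a\sigma)$. In the class of quasi-models, (Red) is valid and (RE) preserves validity.

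\begin{lemma}\label{lem:quasi}
Every maximal consistent set $\Gamma$ of $\SGd$, or of $\SG$, is true at some pointed quasi-model.
\end{lemma}
\begin{proof}
Call a formula \emph{normal} if it is built by $\lnot,\land,\square$ from elementary formulas and formulas $[\sigma]b$, with $b$ a $\B$-formula. If $\varphi$ is normal, induction on $\varphi$ with (Red) makes $[a]\varphi$ equivalent to a normal formula. Working from the inside out with (RE), we find a normal equivalent for every formula. The equivalence is both provable and valid in quasi-models. In particular, $[\sigma]\bot$ is equivalent in both senses to a basic formula $f_\sigma$.

By Theorem~\ref{thm:old}, there is a pointed model $(M,w)$ whose true basic formulas are exactly those of $\Gamma$. Put $g(\sigma):=\{b\mid\square[\sigma]b\in\Gamma\}$. Let $t_{\sigma,b}$ be $\top$ if $b\in g(\sigma)$, and $f_\sigma$ otherwise. The equivalence
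\[e_{\sigma,b}:=([\sigma]b\leftrightarrow t_{\sigma,b})\]
holds at every world of $(M,g)$. Let $x$ be whichever of $\square[\sigma]b$ and its negation belongs to $\Gamma$. By (Int), $\vdash x\to e_{\sigma,b}$. By axiom 4 or 5, $\square x\in\Gamma$. Hence both $e_{\sigma,b}$ and $\square e_{\sigma,b}$ are in $\Gamma$.

For normal $\chi$, let $\chi^\circ\in\F$ result from replacing each of its constituents $[\sigma]b$ by $t_{\sigma,b}$. In the presence of axiom 4, an equivalence together with its necessitation allows replacement under $\lnot,\land,\square$. Therefore
\[\chi\in\Gamma\iff\chi^\circ\in\Gamma\iff M,w\models\chi^\circ\iff(M,g),w\models\chi.\]
For $\SG$, all formulas are already normal and only $\sigma=\epsilon$ occurs. Use (B2) in place of (Int), and let $g$ be empty on the other sequences.
\end{proof}

\paragraph{Transformation lemma.} Consider the occurrences of subformulas of $\chi$ that are reached through $\lnot,\land,\square$ and $[a]$. The \emph{context} of such an occurrence is the sequence of actions in whose scope it lies, outermost first. Given $M$, let $\Sigma$ be the set of executable contexts. A quasi-model $(M,g)$ is \textbf{$\chi$-coherent} if, for all $\sigma,\tau\in\Sigma$:
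\begin{itemize}
\item all instances of (B1) and (Gr) hold at the doxastic worlds of $(M^\sigma,g^\sigma)$; and
\item $\sigma\equiv\tau$ implies $g(\sigma)=g(\tau)$.
\end{itemize}

\begin{lemma}\label{lem:trans}
If $(M,g)$ is $\chi$-coherent, there is a model $N$ with the same worlds such that $N,w\models\chi$ iff $(M,g),w\models\chi$, for every $w$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the set of arguments occurring in $\chi$ at any depth, including inside other arguments and inside actions. Let $\Rul$ consist of $\DR(\Delta)$ and the rules added by actions of $\chi$. Let $Q$ be the set of atoms occurring anywhere in $\chi$, $\top$ or $\bot$. Put $\nu:=\nf\cap(\Rul\times Q)$. Choose pairwise distinct atoms outside $Q$: one atom $u$, an atom $r_R$ for each $R\in\Rul\setminus\operatorname{dom}\nu$, and an atom $z_\rho$ for each $\rho\in\Sigma$.

\medskip\noindent\emph{Defences.} Choose a representative of each $\equiv$-class of $\Sigma$. For each representative $\sigma$ we define the following objects, omitting the index $\sigma$:
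\begin{align*}
P&:=\{\alpha\in\Delta\mid\G(\alpha)\in g(\sigma)\},\\
C&:=\{\gamma\in\Delta\mid\gamma\text{ is active in }M^\sigma\text{ and }\DR(\gamma)\subseteq\operatorname{dom}\nu\cup\DR(P)\}.
\end{align*}
By (B1), $P\subseteq C$. The triple $(\nu,P,C)$ is a scenario, and the antecedent of its instance of (Gr) holds in $(M^\sigma,g^\sigma)$. So it has a defence $(T,<,E)$ such that all members of $E$ are believed in $M^\sigma$ and $\mathsf{Sec}(T)\subseteq P$.

Each $\beta\in C\setminus P$ therefore has an unblocked objection $\kappa_\beta$. We can take it to be non-absurd. Indeed, if an absurd objection is unblocked, then $P=T=\emptyset$ by (C3), so no objection is blocked. Having an objection, $\beta$ is not strict. Let $\varphi$ be the conclusion of one of its defeasible steps. By admissibility $\varphi$ is not a tautology, so $\kappa_\beta:=\overline{\varphi}$ is not absurd.

\medskip\noindent\emph{New arguments.} Let the \emph{switch} $s_\sigma$ be the conjunction of $\lnot u$ and the following formulas:
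\begin{itemize}
\item for each $\rho\in\Sigma$: $\square z_\rho$ if $\cB^\sigma\subseteq\cB^\rho$, and its negation otherwise;
\item for each $\alpha\in\Delta$: $\aware(\alpha)$ if $\alpha\in\cO^\sigma$, and its negation otherwise;
\item for each $R\in\Rul$: $\well(\alpha^R)$ if $R\in\cD^\sigma$, and its negation otherwise.
\end{itemize}
For a formula $\theta$, define a strict and a non-strict argument:
\[\str_\sigma(\theta):=\ang{\ang{s_\sigma},\ang{\theta}\sto\theta},\qquad
\dfs_\sigma(\theta):=\ang{\ang{s_\sigma},\ang{\ang{\top}\Rightarrow u}\sto\theta}.\]
Both deductive steps are valid, the second because $s_\sigma\vdash_0\lnot u$. Let $H_\sigma$ consist of:
\begin{itemize}
\item the \emph{undercutters} $\str_\sigma(\lnot r_R)$, for $R\in\Rul\setminus(\operatorname{dom}\nu\cup\DR(P))$;
\item the \emph{defenders} $\str_\sigma(\theta)$, for $\theta\in E$, and $\dfs_\sigma(\theta)$, for $\theta\in T\setminus E$;
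\item the \emph{spoilers} $\dfs_\sigma(\kappa_\beta)$, for $\beta\in C\setminus P$.
\end{itemize}
These arguments contain $u$, so they are not in $\Delta$ and no action of $\chi$ removes them.

\medskip\noindent\emph{The model.} Let $N$ have the worlds and doxastic worlds of $M$, and
\begin{gather*}
\cO_N:=(\cO\cap\Delta)\cup\bigcup_\sigma H_\sigma,\qquad\cD_N:=(\cD\cap\Rul)\cup\{((\top),u)\},\\
\nf_N:=\nu\cup\{(R,r_R)\mid R\in\Rul\setminus\operatorname{dom}\nu\},
\end{gather*}
where $\sigma$ ranges over the representatives. The atoms of $Q$ keep their values, $\|z_\rho\|:=\cB^\rho$, and all other atoms are false everywhere. The new rule is admissible, so $N$ is a model, and all new arguments are well-shaped in it.

The truth of a basic formula occurring anywhere in $\chi$ depends only on $W$, $\cB$, the valuation on $Q$, $\cO\cap\Delta$, $\cD\cap\Rul$ and $\nf\cap(\Rul\times Q)$. The same holds for the objections, for the preconditions of the actions of $\chi$, and for $\act(\alpha)$ with $\alpha\in\Delta$. The models $M$ and $N$ agree on these data, and each action of $\chi$ preserves the agreement. So they have the same executable contexts and the same relation $\equiv$ on $\Sigma$. Moreover, $M^\tau$ and $N^\tau$ agree on all the formulas just listed, for every $\tau\in\Sigma$.

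Next, $s_\sigma$ is believed in $N^\tau$ iff $\tau\equiv\sigma$. The direction from right to left holds by construction. For the converse, the conjunct $\square z_\sigma$ gives $\cB^\tau\subseteq\cB^\sigma$. Since $\square z_\tau$ holds in $N^\tau$, it must occur unnegated in $s_\sigma$, which gives $\cB^\sigma\subseteq\cB^\tau$. The remaining conjuncts give $\cO^\sigma=\cO^\tau$ and $\cD^\sigma=\cD^\tau$, as actions of $\chi$ change nothing outside $\Delta$ and $\Rul$.

\medskip\noindent\emph{The grounded extensions.} Fix a representative $\sigma$ and write $GE$ for $GE(N^\sigma)$. By the above, the active arguments of $N^\sigma$ are those of $H_\sigma$ and the members of $\Delta$ that are active in $M^\sigma$. None of their conclusions contains $u$. The weak points of $\dfs_\sigma(\theta)$ are $u$ and $\theta$, and its rule is unnamed. By (C3), for every active $\delta$ and every $\dfs_\sigma(\theta)\in H_\sigma$,
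\begin{equation}\label{eq:dfs}
\delta\text{ defeats }\dfs_\sigma(\theta)\quad\text{iff}\quad\Conc(\delta)\clash\theta.
\end{equation}
For formulas whose atoms are in $Q$, hitting under $\nf_N$ is the same as hitting under $\nu$. We now prove $GE\cap\Delta=P$.

\emph{Step 1: $GE$ defeats every active member of $\Delta\setminus C$.} Such an argument uses a rule outside $\operatorname{dom}\nu\cup\DR(P)$. The undercutter for that rule defeats it, and is in $GE$ because it is strict.

\emph{Step 2: all defenders are in $GE$.} We use induction along $<$. The defenders for $E$ are strict. Let $\theta\in T\setminus E$, and let $\gamma$ defeat its defender, so that $\Conc(\gamma)\clash\theta$. By (D1), $\gamma$ is not a defender. It is not a spoiler, since the conclusions of spoilers are unblocked. It is not an undercutter, by (C3), since $\theta$ is not absurd. So $\gamma\in\Delta$. If $\gamma\notin C$, then $GE$ defeats it by Step~1. If $\gamma\in C$, then by (D3) it is defeated by an earlier defender, which is in $GE$ by the induction hypothesis.

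\emph{Step 3: $P\subseteq GE$.} Let $\alpha\in P$. It has no absurd weak point. Otherwise $\Conc(\alpha)$ would hit $\alpha$, and since $\alpha\in C$, (D2) would contradict (D1). By (C3), no undercutter rebuts $\alpha$. None undercuts it either, since the names $r_R$ are distinct and the rules of $P$ have no undercutters. No defender defeats $\alpha$, by (D1). No spoiler does, since its conclusion is unblocked. So every defeater of $\alpha$ is in $\Delta$. It is defeated by $GE$, either by Step~1 or by (D2) and Step~2.

\emph{Step 4: no member of $C\setminus P$ is in $GE$.} Each such argument is defeated by its spoiler, so it suffices to show that $GE$ defeats no spoiler. Suppose otherwise, and take $\delta\in GE$ of least rank that defeats some spoiler $\dfs_\sigma(\kappa)$. Then $\Conc(\delta)\clash\kappa$. As $\kappa$ is unblocked, $\delta$ is neither in $P$ nor a defender. As $\kappa$ is not absurd, $\delta$ is not an undercutter. By Step~1 and conflict-freeness, $\delta\notin\Delta\setminus C$. Two cases remain. If $\delta\in C\setminus P$, its own spoiler defeats it. If $\delta$ is a spoiler, then $\dfs_\sigma(\kappa)$ defeats it, by \eqref{eq:dfs} and symmetry. In both cases a spoiler defeats $\delta$. That spoiler is then defeated by a member of $GE$ of smaller rank than $\delta$, a contradiction.

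\medskip\noindent\emph{Preservation of $\chi$.} By Steps 1--4 and (B1), a formula $\B(\alpha,\varphi)$ with $\alpha\in\Delta$ is true in $N^\sigma$ iff it belongs to $g(\sigma)$. By (S2) and the second coherence condition, this extends from representatives to all $\sigma\in\Sigma$. Induction now shows that each subformula occurrence with context $\sigma\in\Sigma$ has the same truth set in $N^\sigma$ as in $(M^\sigma,g^\sigma)$. Basic formulas and $\B$-formulas have been treated. The cases of $\lnot$, $\land$, $\square$ and $[a]$ follow because worlds, doxastic worlds and preconditions agree. Taking $\chi$ itself completes the proof.
\end{proof}

\paragraph{Completeness w.r.t.\ standard models.} Let $\chi$ be $\SGd$-consistent. Extend it to a maximal consistent set $\Gamma$, and use Lemma~\ref{lem:quasi} to obtain $(M,g),w\models\Gamma$. For every theorem $\psi$, (RE) and (Nec) give $\vdash\square([\sigma]\psi\leftrightarrow[\sigma]\top)$. So $\psi$ holds at the doxastic worlds of $(M^\sigma,g^\sigma)$ whenever $\sigma$ is executable. If $\sigma\equiv\tau$, the antecedent of (St) holds by (S1). Evaluating its consequent at a world of $\cB^\sigma$ gives $g(\sigma)=g(\tau)$. Thus $(M,g)$ is $\chi$-coherent, and $\chi$ has a model by Lemma~\ref{lem:trans}. This proves Theorem~\ref{thm:dyn}.

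If $\chi\in\LAB$ is $\SG$-consistent, we proceed in the same way. Its only context is $\epsilon$, so coherence follows from (B1), (Gr) and (Nec). This proves Theorem~\ref{thm:static}.\qed

\paragraph{Small models and complexity.} Suppose $M,w\models\chi$. For executable $\sigma$, let $g(\sigma)$ be the set of $\B$-formulas true in $M^\sigma$, and let $g$ be empty elsewhere. Then $(M,g),w\models\chi$, and $(M,g)$ is $\chi$-coherent by soundness and (S2). Consider the model $N$ of Lemma~\ref{lem:trans}. There are linearly many contexts, and each $H_\sigma$ has linearly many members, each of polynomial length. So $\cO_N$, $\cD_N$ and $\nf_N$ have polynomial size.

We reduce the set of worlds by selecting witnesses, as is usual for $KD45$ \cite{HM}. Let $\Psi$ contain $\bot$, the premisses of all members of $\Delta\cup\cO_N$, and the negations of the formulas announced in $\chi$. Close $\Psi$ under subformulas reached through $\lnot,\land,\square$. For each $\sigma\in\Sigma$, consider each $\psi$ that is in $\Psi$ or occurs in $\chi$ with context $\sigma$. Select a world of $\cB^\sigma$ where $\psi$ fails in $N^\sigma$, if there is one. Let $K$ be the restriction of $N$ to $w$ and these polynomially many worlds.

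By induction on contexts, $K$ and $N$ have the same executable contexts, $K^\sigma$ is the restriction of $N^\sigma$, and the members of $\Psi$ keep their truth values. Here the witness for $\bot$ keeps the doxastic set non-empty, the witness for $\psi$ handles $\square\psi$, and the witness for $\lnot\psi$ preserves the precondition of $\psi!$. Consequently $K^\sigma$ and $N^\sigma$ have the same argumentation framework. An induction on subformula occurrences now gives $K,w\models\chi$. This proves the first claim of Theorem~\ref{thm:comp}.

For the second claim we use two results of Buss and Hay \cite{BH}. A constant number of rounds of parallel NP queries can be replaced by one round. Moreover, every problem in $\Theta_2^p$ reduces to evaluating a Boolean formula whose variables stand for satisfiability queries.

For the upper bound, let $X$ consist of $u$, the formulas $\varphi$ and $\overline{\varphi}$ for $\varphi\in\Conc(\Delta)$, the formulas $\lnot p$ for $p\in Q$, and a formula $\lnot r_R$ for each $R\in\Rul$. With a fixed choice of fresh atoms, $X$ depends only on $\chi$. It contains the conclusions and weak points of all members of $\Delta\cup\cO_N$. One round of queries determines which pairs from $X$ clash, which deductive steps in $\Delta$ are valid, and which rules in $\Rul$ are admissible.

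Given these answers, a nondeterministic machine guesses a pointed model of polynomial size. It uses only rules from $\Rul\cup\{((\top),u)\}$, and only arguments from $\Delta$ or of the forms $\str_\sigma(\theta)$ and $\dfs_\sigma(\theta)$, with $\theta\in X$ and with guessed signs in the switches. Checking $\chi$ in this model needs no further information about $\vdash_0$. It takes polynomial time, since there are linearly many contexts and the grounded extension of a finite framework is computable in polynomial time. So one further NP query decides satisfiability.

For the lower bound, let $\varphi$ be propositional. The basic formula $\lnot\well(\ang{\ang{\varphi}\sto\bot})$ is true in all models if $\varphi$ is satisfiable, and false in all models otherwise. Substituting these formulas for the queries of a Boolean formula shows that satisfiability for $\F$ is $\Theta_2^p$-hard. Since $\Theta_2^p$ is closed under complement, both bounds also hold for validity.\qed

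\paragraph{Other notions of rebuttal.} We finally prove Proposition~\ref{prop:var}. The proofs of Theorems~\ref{thm:static}--\ref{thm:comp} use only (C1)--(C3) and the fact that clashing is in coNP. All of this remains true if $\varphi\clash\psi$ means $\vdash_0\varphi\leftrightarrow\lnot\psi$, in which case (C3) is vacuous.

For restricted rebuttal, under either reading of clashing, make four changes:
\begin{itemize}
\item $\Weak(\beta)$ is the set of conclusions of the defeasible steps of $\beta$;
\item in (D1), replace ``clashes with a member of $T$'' by ``is absurd'';
\item in (D3), replace ``$\Conc(\gamma)\clash\theta$'' by ``$\Conc(\gamma)$ is absurd'';
\item an objection is blocked iff it hits a member of $P$.
\end{itemize}
Items (i) and (ii) of Lemma~\ref{lem:defeat} still hold. In place of (iii) we use the following consequence of them: an active argument with an absurd conclusion is non-strict and defeats every non-strict active argument, itself included. In particular, it is not grounded.

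In Lemma~\ref{lem:sound}, an absurd $\theta\in T$ would make $\Conc(\delta_\theta)$ absurd, so the new (D1) holds. For the new (D3), an argument $\gamma$ with an absurd conclusion defeats the non-strict $\delta_\theta$, and the rank argument applies as before. The proof of (D2) is unchanged. By (a) and (b), every defeater of a member of $\mathsf{Sec}(T)$ now defeats a member of $P$, so $\mathsf{Sec}(T)\subseteq GE$.

In Lemma~\ref{lem:trans}, all objections to well-shaped arguments are now consistent, so no member of $H_\sigma$ has an absurd conclusion. The only weak point of $\dfs_\sigma(\theta)$ is $u$. Its defeaters are therefore exactly the active arguments with absurd conclusions, and all of these are in $\Delta$. Step~2 follows from Step~1 and the new (D3). Step~4 holds because these defeaters are not grounded. Steps~1 and~3, and the remainder of the Appendix, are unchanged.\qed

\end{document}
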